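# Optimal Convergence Rates for Distributed Pose Graph Optimization at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, how many communication rounds a team of robots needs for pose graph optimization (PGO) at low noise. The answer depends on the diameter $\ell$ of the robot network and on a *lever ratio* $\Lambda$, which is roughly the radius of the map times the rotational noise divided by the translational noise. We give an accelerated majorization minimization method that needs no initial guess and comes within a factor $1+O(\Lambda^2\ell^2/k^2)$ of the global optimum in $k$ rounds. With restarts it converges linearly. Its messages contain $O(m)$ numbers, where $m$ is the number of inter-robot measurements. We then prove that every $k$-round protocol loses a factor $\Lambda^2\ell^2/(k^2\,\mathrm{polylog}\,m)$ on some instance, even with unlimited computation and messages of $m^{2-\gamma}$ bits for a fixed $\gamma>0$. Hence a constant-factor solution takes $\widetilde\Theta(\Lambda\ell)$ rounds on every network.

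## I. Introduction

Robots that map an environment together must reconcile their trajectories from noisy relative pose measurements. Each robot usually holds many poses and shares comparatively few measurements with its neighbors. Distributed PGO asks them to compute the maximum likelihood estimate with messages whose size is set by the shared measurements alone. Its main cost is the number of communication rounds.

Choudhary et al. [3] distribute the chordal initialization and one Gauss–Newton step. Fan and Murphey [1], [2] majorize the objective by a sum of one term per robot and apply Nesterov's method. They prove convergence to critical points, but their $O(1/k^2)$ rate covers only the convex initialization problem. Tian et al. [4] obtain certifiably optimal solutions by block coordinate descent on a relaxation. These methods often take hundreds or thousands of rounds, and larger messages reduce this number in experiments [5]. Exchanging exact marginals [6] requires dense matrices. The closest work is that of Tian and How [7]. They sparsify the marginals and prove fast local convergence for rotation averaging and translation estimation separately, noting that the combination has no guarantee for PGO.

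In this paper we find the best rate that limited communication allows for PGO at low noise. For a map of radius $D$ with rotational and translational noise levels $\sigma_R$ and $\sigma_t$, the governing quantity is
$$\Lambda\approx 1+D\sigma_R/\sigma_t .$$
It compares the displacement that one rotational error causes across the map with one translational error. Related quantities appear in Carlone's study of the Gauss–Newton basin of attraction [8]. For $3\ell\le k\le\Lambda\ell$ and large $m$, Theorems 1 and 2 show that the best worst-case guarantee after $k$ rounds is
$$F(X)/F^*=\widetilde\Theta\!\left(\Lambda^2\ell^2/k^2\right),$$
where $F$ is the objective and $F^*$ its global minimum. The upper bound does not involve the number of poses or the way they are divided among the robots. The size and connectivity of the pose graph enter only through the noise condition and the precision of the transmitted numbers.

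The method combines the accelerated majorization of [1] with the sparsified marginals of [7]. The new step is a reweighting of the rotations, which bounds both the initial error and the condition number in terms of $\Lambda$.

The lower bound is, to our knowledge, the first of its kind for PGO. The round lower bounds of [9], [10] concern general convex functions and restrict how iterates are formed. The bit lower bounds of [11] concern general linear systems. Neither decides the question for graph-structured problems, since for Laplacians sparsification removes all dependence on conditioning. We show that for PGO no encoding of subquadratic size does so. The proof builds a pose graph of levers that multiplies a vector by dense orthogonal matrices. Kyng and Zhang [12] encode linear systems in trusses and two-commodity Laplacians with similar gadgets, allowing a polynomial loss in conditioning. A tight bound permits only a polylogarithmic loss. We achieve this with the feedback recursion recently introduced for quantum unitary synthesis [13], [14].

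Sections II and III give the notation and the problem. Sections IV and V construct the sparse majorizers and the initial estimate. Section VI presents the method and its rate, Section VII presents the lower bound, and Section VIII concludes. The proofs are in the appendices.

## II. Notation

Throughout, $d\in\{2,3\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_M^2$ for the quadratic form of $M\succeq0$. A *contraction* is a matrix of spectral norm at most one. The orthogonal projection onto a subspace $W$ is $P_W$, and $\mathbf e_1,\mathbf e_2,\dots$ are the coordinate vectors. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## III. Problem Formulation

There are $n$ poses $X_i=(t_i,R_i)\in\mathbb R^d\times SO(d)$, each owned by one of $A\ge2$ robots. The measurements $e=(i,j)$ form a connected graph, and each has a value $(\tilde t_e,\widetilde R_e)$ and weights $\kappa_e,\tau_e>0$. As in [1], the objective is
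$$F(X)=\frac12\sum_{e=(i,j)}\Big[\kappa_e\|R_i\widetilde R_e-R_j\|^2+\tau_e\|R_i\tilde t_e+t_i-t_j\|^2\Big].\tag{1}$$
Let $X^*$ be a global minimizer with $X_1^*=(0,I)$, and let $F^*=F(X^*)$. We are given numbers $D>0$ and $\Lambda$ such that
$$\|t_i^*\|\le D\ \text{ for all } i,\qquad w_e\triangleq\kappa_e+\tau_eD^2\le\Lambda^2\kappa_e\ \text{ for all } e.\tag{2}$$

Two robots are neighbors if they share a measurement. The resulting network $\mathcal N$ has diameter $\ell$, and there are at most $m$ inter-robot measurements.

Fix a tolerance $\varepsilon>0$. Let $N\ge2$ bound the numbers of poses, measurements and iterations, as well as $\Lambda$, $\|\tilde t_e\|$, $\kappa_e^{\pm1}$, $\tau_e^{\pm1}$, $D^{\pm1}$ and $\varepsilon^{\pm1}$. A *word* has $O(\log N)$ bits.

In a *protocol*, each robot starts with the measurements incident to its poses and the parameters $\mathcal N,m,D,\Lambda,\varepsilon,N$. In each round it sends one message to each neighbor, and at the end it outputs its own poses. Computation is unrestricted, and shared randomness is allowed.

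Let $\rho$ be the largest effective resistance between pose 1 and another pose when measurement $e$ has conductance $\tau_eD^2$. Then all vectors or matrices $u_1,\dots,u_n$ satisfy
$$\max_i\|u_i-u_1\|^2\le\rho\sum_{e=(i,j)}\tau_eD^2\|u_i-u_j\|^2.\tag{3}$$

**Assumption 1 (low noise).** $\Lambda^6\rho\,(F^*+\varepsilon)\le c_0$, where $c_0$ is a sufficiently small absolute constant.

Since $F^*$ is at most the cost of the ground truth, this holds on any fixed weighted graph once the measurement errors and $\varepsilon$ are small enough. The errors need not be random. We write
$$r\triangleq\Lambda\sqrt{F^*+\varepsilon},\qquad \eta\triangleq r\sqrt\rho\le\sqrt{c_0}/\Lambda^2 .$$

## IV. The Sparse Majorization of Laplacians

Assign each measurement $(i,j)$ to the owner of pose $i$. A pose is *public* if it is pose 1 or is incident to an inter-robot measurement, and *private* otherwise. In a *broadcast*, the robots announce $O(m)$ numbers in total to one another. Flooding does this in $\ell$ rounds.

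Consider a quadratic form
$$\|Z\|_M^2=\sum_{e=(i,j)}a_e\|Z_iO_e-Z_j\|^2,\tag{4}$$
where $a_e>0$, the $O_e$ are orthogonal, and the blocks $Z_i$ have bounded size. The case $O_e=1$ is a graph Laplacian. The next proposition adapts the sparsified elimination of [7] and [15] so that it produces a majorizer.

**Proposition 1.** There is a matrix $\widehat M$ with $M\preceq\widehat M\preceq2M$ such that, for a prescribed $Z_1$, each of the following takes one broadcast:

1. minimizing $\frac12\|Z\|_{\widehat M}^2+\sum_\alpha\langle B^\alpha,Z\rangle$, where $B^\alpha$ is known to robot $\alpha$ and supported on the poses of its measurements;
2. minimizing $\sum_ea_e\|Z_iO_e+Y_e-Z_j\|^2$ up to a factor 2, where $Y_e$ is known to the robot holding $e$.

Every robot learns its own blocks and all public blocks of the solution.

*Proof.* See Appendix A, which also treats rounding to words.

## V. The Reweighted Chordal Initialization

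We use the chordal initialization [16] with $w_e$ in place of $\kappa_e$. With one broadcast, find matrices $\widehat R_i\in\mathbb R^{d\times d}$ with $\widehat R_1=I$ that minimize
$$F_R(R)=\sum_ew_e\|R_i\widetilde R_e-R_j\|^2$$
up to a factor 2. Let $R_i^{(0)}$ be the rotation nearest to $\widehat R_i$. With a second broadcast, find $t^{(0)}$ with $t_1^{(0)}=0$ that minimizes
$$F_t(t)=\sum_e\tau_e\|R_i^{(0)}\tilde t_e+t_i-t_j\|^2$$
up to a factor 2.

Around the resulting estimate $X^{(0)}$ we use coordinates $\xi=(\omega_i,v_i)_i$, where $\omega_i$ is skew-symmetric, $v_i\in\mathbb R^d$, and $(\omega_1,v_1)=0$:
$$X(\xi)_i=\big(e^{\omega_i}t_i^{(0)}+v_i,\ e^{\omega_i}R_i^{(0)}\big),\qquad f(\xi)=F(X(\xi)).$$
For any field $u=(u_i)$ and weights $a$, put $|u|_a^2=\sum_ea_e\|u_i-u_j\|^2$. Define $|\xi|^2=|\omega|_w^2+|v|_\tau^2$.

**Proposition 2.** Under Assumption 1:

1. $F(X^{(0)})\le Cr^2$, and $\|t_i^{(0)}\|\le2D$ for all $i$;
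2. $X^*=X(\xi^*)$ for some $\xi^*$ with $|\xi^*|\le C_1r$, where $C_1\ge1$ is an absolute constant.

*Proof.* See Appendix B.

## VI. The Accelerated Method for Distributed PGO

Apply Proposition 1 to the graph Laplacians with weights $w$ and $\tau$, obtaining $\widehat L_w$ and $\widehat L_\tau$. Set
$$\|\xi\|_\Gamma^2=6\|\omega\|_{\widehat L_w}^2+6\|v\|_{\widehat L_\tau}^2,$$
so that $6|\xi|^2\le\|\xi\|_\Gamma^2\le12|\xi|^2$. The surrogate is
$$G(\xi\,|\,y)=f(y)+\langle\nabla f(y),\xi-y\rangle+\tfrac12\|\xi-y\|_\Gamma^2.$$
Let $r_0=4C_1r$ and $\mathcal B=\{\xi:\|\xi-\xi^*\|_\Gamma\le7r_0\}$. Note that $\|\xi^*\|_\Gamma\le r_0$.

**Proposition 3.** Under Assumption 1, every $\xi\in\mathcal B$ satisfies
$$\frac{\Gamma}{120\Lambda^2}\preceq\nabla^2f(\xi)\preceq\Gamma.$$
In particular, $f(\xi)\le G(\xi\,|\,y)$ for all $\xi,y\in\mathcal B$.

*Proof.* See Appendix C.

Each robot can differentiate its own terms of $f$ from its own coordinates and the public ones. By Proposition 1, minimizing $G$ therefore takes one broadcast.

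**Algorithm 1 (sparsified accelerated majorization minimization).**

1. Compute $X^{(0)}$ as in Section V, and set $\xi^{(0)}=z^{(0)}=0$.
2. For $j=0,1,2,\dots$, with $\theta_j=2/(j+2)$:
   - $y^{(j)}\leftarrow(1-\theta_j)\xi^{(j)}+\theta_jz^{(j)}$;
   - $\xi^{(j+1)}\leftarrow\arg\min_\xi G(\xi\,|\,y^{(j)})$;
   - $z^{(j+1)}\leftarrow z^{(j)}+(\xi^{(j+1)}-y^{(j)})/\theta_j$.
3. Output $X(\xi)$ for the last iterate $\xi$.

A *restart* runs step 2 again with $\xi^{(0)}$ and $z^{(0)}$ set to the current iterate.

**Theorem 1.** Under Assumption 1, Algorithm 1 with messages of $O(m)$ words has the following guarantees.

1. After $k\ge3\ell$ rounds, including the initialization, its output satisfies
$$F(X)-F^*\le C\,\frac{\Lambda^2\ell^2}{k^2}\,(F^*+\varepsilon).$$
2. If it is restarted every $\lceil50\Lambda\rceil$ iterations, it reaches $F(X)\le F^*+\varepsilon$ in $O\big(\Lambda\ell\log(2+F^*/\varepsilon)\big)$ rounds.

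*Proof.* See Appendix D.

## VII. The Lower Bound for Distributed PGO

The hard instances make two distant robots multiply a vector by their own orthogonal matrices in turn. A lever adds or scales displacements, but turning it has a cost proportional to $\Lambda^{-2}$. The product must therefore be computed in few layers of levers, with all intermediate vectors of small norm. The next proposition provides these layers. Its recursion is due to [13], and the removal of a constant fraction of the dimension at each level is from [14].

**Proposition 4.** For every $q\ge2$ and $U\in SO(q)$ there are real rectangular matrices $H_1,\dots,H_T$, with $T=O(\log^6q)$ and dimensions at most $\exp(O(\log^3q))$, such that:

1. each $H_l$ has entries in $[-1,1]$, with at most two nonzero entries in each row and column;
2. $H_T\cdots H_1$ is a contraction, and $\|H_T\cdots H_1-U\|_2\le1/q$;
3. every product of consecutive factors has spectral norm $O(\log q)$.

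*Proof.* See Appendix E.

We also need a vector form of round elimination for pointer chasing [17]. Let $U_1,\dots,U_K$ be independent and Haar distributed on $SO(q)$. Put $x_0=\mathbf e_1$ and $x_j=U_jx_{j-1}$. One party holds the matrices of odd index, and another holds those of even index.

**Proposition 5.** Suppose that the parties run a deterministic protocol with $K-1$ rounds of simultaneous messages and at most $2^b$ transcripts, where $b\ge1$. If the party not holding $U_K$ outputs a vector $y$, then
$$\mathbb E\,\|P_{\mathrm{span}(y)}x_K\|\le CKb^{1/4}q^{-1/2}.$$

*Proof.* See Appendix F.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $\mathcal N$ be any connected network of $A\ge2$ robots with diameter $\ell$. Let $\Lambda\ge2$, $k\ge\ell$, $0<\gamma<1$ and $m\ge(CAk\Lambda)^{C/\gamma}$. For every randomized $k$-round protocol with messages of at most $m^{2-\gamma}$ bits, there is an instance with these parameters on which, with probability at least $9/10$,
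$$F(X)\ge\frac{\Lambda^2\ell^2}{k^2(\log m)^C}\,(F^*+\varepsilon).$$
The instance satisfies Assumption 1 and has $\log N=O(\log^3m)$. All its measurements have the same weights, and all but one are noise-free.

*Proof.* See Appendix G.

On these instances Algorithm 1 sends $O(m\log^3m)$ bits per message, so the two theorems apply to the same model. They have three consequences.

First, reaching $F(X)\le2(F^*+\varepsilon)$ takes $\Lambda\ell$ rounds in the worst case, up to factors polylogarithmic in $m$. Enlarging the messages from nearly linear size to $m^{2-\gamma}$ bits saves at most such a factor.

Second, among methods that use a constant number of broadcasts, the reweighted chordal initialization is optimal up to such factors. Any scheme that exchanges marginals a constant number of times, compressed to $m^{2-\gamma}$ bits, can lose a factor of nearly $\Lambda^2$. This separates PGO from the Laplacian problems of Proposition 1, where one broadcast gives a factor 2.

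Third, the exponent 2 in the message size is sharp. With $O(m^2)$ words the robots can exchange exact Schur complements of a Gauss–Newton matrix. The distance to $\xi^*$ can then be halved every $\ell$ rounds, as shown at the end of Appendix C.

## VIII. Conclusion

At low noise, Nesterov's $1/k^2$ rate holds for the PGO objective itself, with constant $O(\Lambda^2\ell^2)$ relative to the optimum. Until a constant-factor solution is reached, no protocol with messages of $m^{2-\gamma}$ bits improves on it by more than polylogarithmic factors.

The results have three limits. Assumption 1 is conservative, and we prove no upper bound without it. The messages of Algorithm 1 scale with all the inter-robot measurements in the team, whereas those of [1] scale with the measurements on one link. Finally, the hard instances have quasi-polynomially many private poses and some poses of high degree, so restricted families of maps may admit faster methods.

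## Appendix A. Proof of Proposition 1

We use the following theorem of [18]. For any finite family of vectors $u_i\in\mathbb R^p$, there are weights $s_i\ge0$, at most $36p$ of them nonzero, such that
$$\sum_iu_iu_i^\top\preceq\sum_is_iu_iu_i^\top\preceq2\sum_iu_iu_i^\top.$$

**The majorizer.** Let $M^\alpha$ be the part of (4) assigned to robot $\alpha$. Its block on the private poses of $\alpha$ is positive definite, because each of them is joined to a public pose by measurements of $\alpha$. Let $S^\alpha$ be the Schur complement onto the set $\partial_\alpha$ of public poses that these measurements touch. We have $\sum_\alpha|\partial_\alpha|\le3m+1$.

The matrix $M^\alpha$ has the dominance property $M_{ii}\succeq\sum_{j\ne i}\|M_{ij}\|_2\,I$, and elimination preserves this property. Indeed, for a pivot $p$, put $\mu_j=\|M_{pj}\|_2$ and $\mu=\sum_{j\ne p}\mu_j$. If $\mu=0$, nothing changes. Otherwise block $(i,j)$ changes by at most $\mu_i\mu_j/\mu$ in norm. The changes in row $i$ total at most $\mu_i$, which is the norm of the block deleted from that row.

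It follows that $S^\alpha$ is the sum of a positive semidefinite block diagonal matrix and the positive semidefinite matrices
$$\begin{bmatrix}\|S^\alpha_{ij}\|_2I&S^\alpha_{ij}\\ S^\alpha_{ji}&\|S^\alpha_{ij}\|_2I\end{bmatrix},\qquad i<j.$$
So it is a sum of terms $uu^\top$, each supported on at most two poses. By [18] there is $\widehat S^\alpha$ with $O(|\partial_\alpha|)$ nonzero entries and $S^\alpha\preceq\widehat S^\alpha\preceq2S^\alpha$.

Padding with zeros, put
$$\widehat M^\alpha=M^\alpha+\widehat S^\alpha-S^\alpha,\qquad \widehat M=\sum_\alpha\widehat M^\alpha.$$
Since $S^\alpha\preceq M^\alpha$, we have $M^\alpha\preceq\widehat M^\alpha\preceq2M^\alpha$.

**Proof of (1).** Each robot eliminates its private blocks, which leaves $\widehat S^\alpha$ and a linear term on $\partial_\alpha$. It broadcasts both. Every robot then solves the same system for the public blocks and recovers its private blocks by substitution.

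**Proof of (2).** The terms of robot $\alpha$ equal $\mu^\alpha+\|Z-Z^\alpha\|_{M^\alpha}^2$, where $\mu^\alpha\ge0$ is their unconstrained minimum and $Z^\alpha$ is the minimizer of least norm. Replacing each $M^\alpha$ by $\widehat M^\alpha$ multiplies the objective by a factor in $[1,2]$ at every point. Now apply (1).

**Rounding.** After deleting pose 1, the least eigenvalue of $M$ is at least $\min_ea_e/n^2$, by Cauchy–Schwarz along paths to that pose. In our applications, the eigenvalues of every matrix that is inverted therefore lie between $N^{-O(1)}$ and $N^{O(1)}$.

The linear terms also have norm $N^{O(1)}$. For $F_R$ they vanish. For $F_t$ the bound holds because the nonzero eigenvalues of each Laplacian $M^\alpha$ are at least $\min_ea_e/n^2$. For $G$ it holds whenever $y\in\mathcal B$.

Thus, for any fixed exponent $a$, words of $O(\log N)$ bits give every solution up to an error $N^{-a}$. All robots use the same rounded numbers, so their copies of the public blocks agree. ∎

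## Appendix B. Proof of Proposition 2

**Rotations.** By (2), $F_R(R^*)\le2\Lambda^2F^*\le2r^2$. Including rounding, $F_R(\widehat R)\le5r^2$. For arbitrary matrices $P_i$,
$$P_iR_i^*\widetilde R_e-P_jR_j^*=(P_i-P_j)R_j^*+P_i(R_i^*\widetilde R_e-R_j^*).\tag{5}$$
Take $P_i=\widehat R_iR_i^{*\top}$, so that $P_1=I$. By (3), $\|P_i\|_2\le1+\sqrt\rho\,|P|_w$. Then (5) gives
$$|P|_w\le\sqrt5\,r+\sqrt2\,r\,(1+\sqrt\rho\,|P|_w).$$
Since $\eta$ is small, $|P|_w\le Cr$. By (3), $\max_i\|P_i-I\|\le C\eta$.

Let $Q_i$ be the rotation nearest to $P_i$, and let $\omega_i^*=-\log Q_i$. Both are Lipschitz functions of $P_i$ on a fixed small ball around $I$, so
$$|Q|_w+|\omega^*|_w\le Cr.$$
Projection onto $SO(d)$ commutes with right multiplication by a rotation. Hence $R_i^{(0)}=Q_iR_i^*$, and (5) gives $F_R(R^{(0)})\le Cr^2$.

**Translations.** Put $\bar t_i=Q_it_i^*$. Then
$$R_i^{(0)}\tilde t_e+\bar t_i-\bar t_j=Q_i(R_i^*\tilde t_e+t_i^*-t_j^*)+(Q_i-Q_j)t_j^*.$$
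Since $\tau_eD^2\le w_e$, we get $F_t(\bar t)\le Cr^2$, and so $F_t(t^{(0)})\le Cr^2$. Together with $\kappa_e\le w_e$, this gives $F(X^{(0)})\le Cr^2$.

Let $u=\bar t-t^{(0)}$. Subtracting the residuals of $\bar t$ and $t^{(0)}$ gives $|u|_\tau\le Cr$. By (3), $\max_i\|u_i\|\le C\eta D$, so $\|t_i^{(0)}\|\le2D$.

Finally, set $v_i^*=Q_i^\top u_i$. Then $X(\xi^*)=X^*$, and
$$|v^*|_\tau\le|u|_\tau+C\eta D\,|Q|_\tau\le|u|_\tau+C\eta\,|Q|_w\le Cr.$$
None of these constants grows when $c_0$ is decreased. ∎

## Appendix C. Proof of Proposition 3

Let $\mathbf r(\xi)$ list the weighted residuals of $X(\xi)$, so that $f=\frac12\|\mathbf r\|^2$. We extend $|\cdot|$ to pairs $\zeta=(\phi,u)$ that vanish at pose 1, with arbitrary matrices $\phi_i$. Define linear maps
$$(\mathcal J\zeta)_e=\Big(\sqrt{\kappa_e}\,(\phi_i-\phi_j)R_j^{(0)},\ \sqrt{\tau_e}\,\big[(\phi_i-\phi_j)t_j^{(0)}+u_i-u_j\big]\Big)$$
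and $(\mathcal K\zeta)_e=\phi_i\,\mathbf r(0)_e$. With $\Psi(\xi)=(e^{\omega_i}-I,v_i)_i$, substitution into (1) gives the exact identity
$$\mathbf r(\xi)=\mathbf r(0)+(\mathcal J+\mathcal K)\Psi(\xi).\tag{6}$$

By (3) and Proposition 2, $\|\mathcal K\zeta\|\le C\eta|\zeta|$. Moreover,
$$\frac{|\zeta|^2}{9\Lambda^2}\le\|\mathcal J\zeta\|^2\le5|\zeta|^2.\tag{7}$$
The upper bound follows from $\|t_j^{(0)}\|\le2D$ and Cauchy–Schwarz. For the lower bound, use
$$\|u_i-u_j\|^2\le2\|(\phi_i-\phi_j)t_j^{(0)}+u_i-u_j\|^2+8D^2\|\phi_i-\phi_j\|^2$$
and $w_e+8\tau_eD^2\le9\Lambda^2\kappa_e$.

Let $\xi\in\mathcal B$. Then $|\xi|\le Cr$ and $\max_i\|\omega_i\|\le C\eta\le1$. For a direction $\zeta=(\phi,u)$, put $\bar\phi=\max_i\|\phi_i\|\le\sqrt\rho\,|\zeta|$.

The first three derivatives of the exponential are bounded on the unit ball. The differences of $\Psi'(\xi)\zeta-\zeta$ and of $\Psi''(\xi)[\zeta,\zeta]$ across a measurement $(i,j)$ are therefore at most
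$$C\big(\eta\|\phi_i-\phi_j\|+\bar\phi\|\omega_i-\omega_j\|\big)\quad\text{and}\quad C\big(\bar\phi\|\phi_i-\phi_j\|+\bar\phi^2\|\omega_i-\omega_j\|\big),$$
respectively, and their translational parts vanish. Summing squares with weights $w_e$ gives
$$|\Psi'(\xi)\zeta-\zeta|\le C\eta|\zeta|,\qquad|\Psi''(\xi)[\zeta,\zeta]|\le C\sqrt\rho\,|\zeta|^2.$$

Also $|\Psi(\xi)|\le Cr$, so $\|\mathbf r(\xi)\|\le Cr$. Differentiating $f$ twice by means of (6), we obtain
$$\begin{aligned}\nabla^2f(\xi)[\zeta,\zeta]&=\|(\mathcal J+\mathcal K)\Psi'\zeta\|^2+\langle\mathbf r,(\mathcal J+\mathcal K)\Psi''[\zeta,\zeta]\rangle\\&=\|\mathcal J\zeta\|^2+O(\eta)\,|\zeta|^2.\end{aligned}\tag{8}$$
For small $c_0$, the error term is at most $|\zeta|^2/(90\Lambda^2)$. By (7), the Hessian lies between $|\zeta|^2/(10\Lambda^2)$ and $6|\zeta|^2$. The proposition follows from $6|\zeta|^2\le\|\zeta\|_\Gamma^2\le12|\zeta|^2$. ∎

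These bounds also show that the map $\xi\mapsto\xi-(\mathcal J^\top\mathcal J)^{-1}\nabla f(\xi)$, which fixes $\xi^*$, has Lipschitz constant at most $1/10$ on $\mathcal B$ in the norm $|\cdot|$. Evaluating it takes one exchange of dense Schur complements. This justifies the last remark of Section VII.

## Appendix D. Proof of Theorem 1

We follow the standard analysis of Nesterov's method with errors (cf. [19]), checking that the iterates stay in $\mathcal B$. In this appendix, norms, inner products and gradients are those of $\Gamma$. The computed step is
$$\xi^{(j+1)}=y^{(j)}-\nabla f(y^{(j)})-e_j,$$
where $e_j$ is the rounding error. By Appendix A, we may assume $\sum_j(j+2)\|e_j\|\le\sqrt\varepsilon\le r_0$ as long as the $y^{(j)}$ lie in $\mathcal B$.

Consider a run that starts at distance $a\le2r_0$ from $\xi^*$. Put $\Delta_j=f(\xi^{(j)})-F^*\ge0$ and
$$\Phi_0=a^2,\qquad\Phi_j=2\Delta_j/\theta_{j-1}^2+\|z^{(j)}-\xi^*\|^2\quad(j\ge1).$$
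We show by induction that $\sqrt{\Phi_j}\le a+\sum_{i<j}(i+2)\|e_i\|$.

Suppose that this holds up to $j$. Then $z^{(0)},\dots,z^{(j)}$ are within $3r_0$ of $\xi^*$, and so are their convex combinations $\xi^{(j)}$ and $y^{(j)}$. Since $\nabla f(\xi^*)=0$, Proposition 3 gives $\|\nabla f(y^{(j)})\|\le3r_0$. Hence $\xi^{(j+1)}\in\mathcal B$.

We have $\xi^{(j+1)}=(1-\theta_j)\xi^{(j)}+\theta_jz^{(j+1)}$, so majorization and convexity on $\mathcal B$ give
$$\Delta_{j+1}\le(1-\theta_j)\Delta_j+\theta_j\langle\nabla f(y^{(j)}),z^{(j+1)}-\xi^*\rangle+\tfrac12\theta_j^2\|z^{(j+1)}-z^{(j)}\|^2.$$
Substitute $\nabla f(y^{(j)})=\theta_j(z^{(j)}-z^{(j+1)})-e_j$ and multiply by $2/\theta_j^2$. Since $\theta_0=1$ and $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$ for $j\ge1$, we get
$$\Phi_{j+1}\le\Phi_j+(j+2)\|e_j\|\sqrt{\Phi_{j+1}}.$$
Thus $\sqrt{\Phi_{j+1}}\le\sqrt{\Phi_j}+(j+2)\|e_j\|$, which completes the induction. It follows that
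$$\Delta_j\le\frac{2(a+\sqrt\varepsilon)^2}{(j+1)^2}\qquad(j\ge1).\tag{9}$$

**Proof of (1).** The first run has $a\le r_0$. After the initialization, $k$ rounds allow $j=\lfloor k/\ell\rfloor-2\ge k/(4\ell)$ iterations. Apply (9).

**Proof of (2).** Let $a_i$ be the distance to $\xi^*$ after $i$ runs of $J=\lceil50\Lambda\rceil$ iterations. By Proposition 3 and (9),
$$a_{i+1}^2\le240\Lambda^2\Delta_J\le\tfrac14(a_i+\sqrt\varepsilon)^2.$$
By induction, $a_i\le2^{-i}r_0+\sqrt\varepsilon\le2r_0$. By (9), the gap after run $i+1$ is at most $C4^{-i}(F^*+\varepsilon)+\varepsilon/2$. So $O(\log(2+F^*/\varepsilon))$ runs suffice. ∎

## Appendix E. Proof of Proposition 4

All norms in this appendix are spectral. Let $s=\lceil C\log q\rceil$ with $C$ large. Call a contraction *thin* if it has at most $s$ nonzero entries in every row (row type) or in every column (column type).

**Step 1: a small corner.** Lunin's theorem [20] states that a real $u\times p$ contraction with $u\le p$ has $u$ columns forming a submatrix of norm at most $C\sqrt{u/p}$.

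Let $U$ be a complex unitary matrix of order $p\le q$, where $p$ exceeds a large constant $p_0$. Put $u=\lfloor cp\rfloor\ge1$ with $c$ small. Apply Lunin's theorem to the stacked real and imaginary parts of $u$ rows of $U$, and keep $u$ of the selected columns. After permuting rows and columns,
$$U=\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix},\qquad U_{22}\in\mathbb C^{u\times u},\quad\|U_{22}\|\le\tfrac12.$$

**Step 2: feedback.** Choose integers $\nu_1,\dots,\nu_u\in[1,(u+1)^{2s}]$ such that distinct multisets of at most $s$ indices have distinct sums. A uniformly random choice succeeds with positive probability, because there are at most $(u+1)^s$ multisets and each pair collides with probability at most $(u+1)^{-2s}$.

Let $L$ be the least power of two above $s(u+1)^{2s}$. For each $L$th root of unity $z$, put $Z=\mathrm{diag}(z^{\nu_i})$ and
$$E(z)=\begin{bmatrix}I\\ \sum_{j\ge0}(ZU_{22})^jZU_{21}\end{bmatrix},\qquad E'(z)=\begin{bmatrix}I\\ \sum_{j\ge0}(Z^*U_{22}^*)^jZ^*U_{12}^*\end{bmatrix}.$$

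Suppose that $U(x,w)=(x',w')$. Then $(x,w)=E(z)x$ if and only if $w=Zw'$, and this holds if and only if $(x',w')=E'(z)x'$. In that case $\|w\|=\|w'\|$, so $\|x\|=\|x'\|$. Hence
$$UE(z)=E'(z)V(z)\tag{10}$$
for a unitary matrix $V(z)$ of order $p-u$.

Let $\Theta=ZU_{22}$. Since $U_{21}U_{21}^*=I-U_{22}U_{22}^*$, the lower right block of $EE^*$ is
$$(I-\Theta)^{-1}(I-\Theta\Theta^*)(I-\Theta^*)^{-1}=I+\sum_{j\ge1}(\Theta^j+\Theta^{*j}).$$
In this block and in the off-diagonal blocks, each term with between 1 and $s$ factors $Z$ averages to zero over $z$, as does its adjoint. So the average of $EE^*$ is $I+O(2^{-s})$, and the same holds for $E'$.

Let $\mathbf E$ be the vertical stack of the matrices $L^{-1/2}E(z)^*$, and define $\mathbf E'$ likewise. Both have norm $1+O(2^{-s})$. By (10),
$$\mathbf E'^*\Big(\bigoplus_zV(z)\Big)\mathbf E=U+O(2^{-s}).\tag{11}$$

**Step 3: thin factors.** In both series, drop the terms with more than $s$ factors $Z$ or $Z^*$. Then divide $\mathbf E$ and $\mathbf E'$ by $1+O(2^{-s})$ to make them contractions. Equation (11) remains valid.

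The truncated $E(z)$ is a polynomial $\sum_{0\le\nu<L}z^\nu E_\nu$. For $\nu>0$, the upper block of $E_\nu$ is zero, and row $i$ of the lower block is zero unless $i$ belongs to the unique multiset with sum $\nu$. Thus every column of every $E_\nu$ has at most $s$ nonzero entries.

Consequently $\mathbf E=(\mathcal F\otimes I)\mathbf S$, where $\mathcal F$ is the unitary Fourier matrix of order $L$ and $\mathbf S$, the stack of the $E_\nu^*$, is thin. The fast Fourier transform writes $\mathcal F$ as a product of $\log_2L=O(\log^2q)$ unitary matrices with two nonzero entries per row. The same argument applies to $\mathbf E'$.

Now repeat Steps 1–3 on all the $V(z)$ at once. The number, sizes and types of the factors depend only on the order of the matrix, and a direct sum of thin matrices of one type is thin. After $O(\log q)$ levels, the remaining unitary matrices have order at most $p_0\le s$ and are thin.

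Errors add, since all factors are contractions. So the original $U$ is within $O(2^{-s}\log q)\le1/q$ of a product of $O(\log^3q)$ thin matrices. Their dimensions are at most $\exp(O(\log^3q))$.

Replace each complex entry by its real $2\times2$ representation, restrict to real inputs, and keep the real part of the output. This gives real contractions with $2s$ in place of $s$.

**Step 4: two entries per row and column.** Let $S$ be one of these real factors, of row type. We compute $Sx$ by first listing the products $S_{ij}x_j$ with $S_{ij}\ne0$ and then adding those with the same $i$.

For each nonzero column $j$, produce its part of the list by a binary tree. The root receives $x_j$ times the norm of the column. Each child receives its parent's value times the ratio of the norms of their subvectors, and signs are applied at the leaves. There are $O(\log^3q)$ levels. Each is a contraction with one entry per row and at most two per column.

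The additions take $\lceil\log_2(2s)\rceil$ levels of pairwise sums, each of norm at most $\sqrt2$. So any consecutive levels within $S$ have a product of norm at most $2\sqrt s$. For a factor of column type, transpose the construction.

There are $O(\log^6q)$ levels in all. A product of consecutive levels consists of whole contractions and at most two partial ones, so its norm is at most $4s$. ∎

## Appendix F. Proof of Proposition 5

We use concentration on $SO(q)$ [21, Ch. 5]. If $g$ is 1-Lipschitz in the Frobenius norm and $U$ is Haar distributed, then $\Pr[g(U)>\mathbb Eg+a]\le Ce^{-cqa^2}$ for $a>0$. By a union bound, any $2^b$ such functions satisfy
$$\mathbb E\max_ig_i(U)\le\max_i\mathbb Eg_i(U)+C\sqrt{b/q}.\tag{12}$$

Put $p=\lceil\sqrt b\,\rceil$. We may assume $p\le q$, since otherwise the proposition is trivial. Let $\Pi_j$ consist of the first $j$ rounds of messages and the vectors $x_1,\dots,x_j$. Each item of $\Pi_j$ is a function of the earlier items and one party's input. So the two inputs are independent given $\Pi_j$.

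We claim that, for $0\le j\le K-1$ and $\beta=C\sqrt{p/q}$,
$$\mathbb E\|P_Wx_{j+1}\|\le(j+1)\beta\tag{13}$$
whenever $W$ has dimension at most $p$ and is determined by $\Pi_j$ and independent randomness. For $j=0$ this holds because $x_1$ is uniform on the sphere.

Assume (13) for some $j\le K-2$. Let $W$ be determined by $\Pi_{j+1}$, with any extra randomness fixed. Write $\mathbf a$ for the input containing $U_{j+1}$ and $\mathbf b$ for the input containing $U=U_{j+2}$. Let $\mu$ be the message sent by the holder of $\mathbf b$ in round $j+1$. Then $x_{j+1}$ is a function of $(\Pi_j,\mathbf a)$, and $W$ is a function of $(\Pi_j,\mathbf a,\mu)$.

Using fresh randomness, draw $\mathbf a^1,\dots,\mathbf a^p$ independently from the law of $\mathbf a$ given $\Pi_j$. Let $x^i$ and $W^i$ be the resulting values of $x_{j+1}$ and $W$. By conditional independence, $(x^i,W^i,U)$ has the same law as $(x_{j+1},W,U)$.

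Apply Gram–Schmidt to $x^1,\dots,x^p$, with a fixed rule in degenerate cases. This gives orthonormal vectors $u^i$ with $x^i\in\mathrm{span}(u^1,\dots,u^i)$. Hence
$$\|P_{W^i}Ux^i\|\le\|P_{\mathrm{span}(u^1,\dots,u^{i-1})}x^i\|+\|P_{W^i}Uu^i\|.\tag{14}$$
The first term on the right has mean at most $(j+1)\beta$ by (13).

For the second term, condition on $x_1,\dots,x_j$ and on the fresh randomness. Then $U$ is still Haar distributed. The tuple $(u^i,W^i)_{i\le p}$ is now a function of a part of the transcript, so it takes at most $2^b$ values. For each fixed value, the function
$$g(U)=\Big(\sum_{i\le p}\|P_{W^i}Uu^i\|^2\Big)^{1/2}$$
is 1-Lipschitz and has $\mathbb Eg^2\le p^2/q$. Cauchy–Schwarz and (12) give
$$\frac1p\sum_i\mathbb E\|P_{W^i}Uu^i\|\le\frac1{\sqrt p}\Big(\frac p{\sqrt q}+C\sqrt{\frac bq}\Big)\le\beta.$$
Averaging (14) over $i$ proves (13) for $j+1$.

Finally, $y$ and $x_K$ are independent given $\Pi_{K-1}$. So $y$ can be resampled from $\Pi_{K-1}$ without changing their joint law. Apply (13) with $W=\mathrm{span}(y)$. ∎

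## Appendix G. Proof of Theorem 2

**The matrices.** Choose robots $\alpha$ and $\beta$ at distance $\ell$. Put
$$K=\lceil k/\ell\rceil+1\le3k/\ell,\qquad q=\lfloor m/(4K\ell^2)\rfloor.$$
Draw $U_1,\dots,U_K$ as in Proposition 5, giving the odd ones to $\alpha$ and the even ones to $\beta$. Round each to a fixed finite $1/q$-net of $SO(q)$ in the spectral norm, and factor it by Proposition 4. After each factorization insert an identity matrix, which will pass the vector to the other robot.

Call the whole sequence $H_1,\dots,H_T$. Then $T=O(K\log^6m)$, and all products of consecutive factors have norm at most some $g$ with $1\le g=O(\log^2m)$. Also,
$$\|H_T\cdots H_1\mathbf e_1-x_K\|\le2K/q\le\tfrac14.\tag{15}$$

**The poses.** Each pose $i$ has a location $s_i\in[-2,2]$ and ground truth $(s_i\mathbf e_1,I)$. With one exception below, each measurement $e=(i,j)$ is exact, so $\widetilde R_e=I$ and $\tilde t_e=(s_j-s_i)\mathbf e_1$. We take
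$$D=3,\qquad\tau_e=1,\qquad\kappa_e=h^2\triangleq9/(\Lambda^2-1)\le12/\Lambda^2.$$

For an arbitrary estimate $X$, define the affine functions
$$\lambda_i(s)=\mathbf e_2^\top\big(t_i+(s-s_i)R_i\mathbf e_1\big).$$
Call the second coordinate of a translation residual its *defect*. An exact measurement $(i,j)$ has defect $\lambda_i(s_j)-\lambda_j(s_j)$. The squared defects sum to at most $2F(X)$.

Each robot has a *base* pose at location 0, and the base of $\alpha$ is pose 1. For each edge of $\mathcal N$, join the two bases by a measurement. If pose $i$ belongs to a robot with base $o$, its *value* is
$$z_i=\lambda_i(s_i)-\lambda_o(s_i).$$
This number is determined by the output of that robot alone.

**The gadgets.** We use three gadgets. Each of the first two lies within one robot, with base $o$, and contains one new *lever* pose $p$.

*Scaling.* Let pose $i$ be at $s$, let $|s'-s|=1$, and let $a\in[-2,\frac12]$. Add a pose $j$ at $s'$, a lever at $s_p=(s'-as)/(1-a)$, and the measurements $(o,p)$, $(p,i)$ and $(p,j)$. The function $\lambda_p-\lambda_o$ is affine, and $s'=as+(1-a)s_p$. So $z_j-az_i$ is a combination of the three defects with coefficients of size at most 3.

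*Averaging.* Given poses $i$ at $1$ and $i'$ at $-1$, add a pose $j$ and a lever, both at 0, and the measurements $(p,i)$, $(p,i')$ and $(p,j)$. Then $z_j-(z_i+z_{i'})/2$ is a bounded combination of the three defects.

*Transfer.* A *cable* joins a pose of $\alpha$ and a pose of $\beta$, both at 0. It consists of $\ell$ internally disjoint paths of $\ell+1$ measurements each. The inner poses of a path are at 0, one in each successive robot after the first on a shortest path of $\mathcal N$. By Cauchy–Schwarz, the squared defects of a cable with ends $i,j$ sum to at least $\frac12(\lambda_i(0)-\lambda_j(0))^2$. To copy $z_i$ to a new pose $j$ of the other robot, add a cable from $i$ to $j$ and a new cable between the two bases. Their squared defects sum to at least $\frac14(z_j-z_i)^2$.

Five levers compute $a_1z+a_2z'$ from two values at location 0, for any $|a_1|,|a_2|\le1$. Scale $z$ by $a_1/2$ to location $1$, scale $z'$ by $a_2/2$ to location $-1$, and average. Then scale by $-2$ to location 1, and again by $-2$ back to 0. All five levers lie in $[-2,2]$.

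**The instance.** Layer 0 consists of $q$ poses of $\alpha$ at location 0, each measured from the base. The first of these measurements is the only noisy one. It has $\tilde t_e=\delta\mathbf e_2$, where $\delta>0$ is chosen below.

Layer $l$ is built from layer $l-1$ by five levers for each row of $H_l$, with the base standing in for a missing input. For the inserted identity matrices we use transfers instead. The last layer belongs to the robot that does not hold $U_K$.

The robot network of this instance is $\mathcal N$, and there are at most $2Kq\ell^2+A^2\le m$ inter-robot measurements. The data of $\alpha$ and of $\beta$ depend only on their own matrices. The data of all other robots are fixed.

Let $y_l$ be the vector of values in layer $l$. Distinct gadgets use distinct measurements, so every $X$ satisfies
$$\|y_0-\delta\mathbf e_1\|^2+\sum_{l=1}^T\|y_l-H_ly_{l-1}\|^2\le CF(X).$$
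Telescoping and Cauchy–Schwarz give
$$\|y_T-\delta H_T\cdots H_1\mathbf e_1\|^2\le CTg^2F(X).\tag{16}$$

**The optimum is small.** Assign the values $\bar y_l=\delta H_l\cdots H_1\mathbf e_1$ to the layers, and the corresponding exact values inside the gadgets. Keep the bases at their ground truth. Give every other pose that is not a lever the rotation $I$ and the position $s_i\mathbf e_1+z_i\mathbf e_2$.

For each lever there is an affine function that makes its three defects zero. Its slope $\sigma$ is at most $C(|z|+|z'|)$ in size, where $z,z'$ are the inputs of its row. Realize this function by translating the lever along $\mathbf e_2$ and rotating it by $\arcsin\sigma$ in the $(\mathbf e_1,\mathbf e_2)$-plane.

The only nonzero residuals are now those at levers. They are $O(|\sigma|)$ in rotation and $O(\sigma^2)$ in the first coordinate of translation. If $\delta\le ch/g$, each lever costs at most $Ch^2\sigma^2$. Each coordinate of a layer feeds at most two rows, so with $\varepsilon=h^2\delta^2$ we obtain
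$$F^*+\varepsilon\le Ch^2\sum_{l=0}^T\|\bar y_l\|^2\le Ch^2Tg^2\delta^2.\tag{17}$$

**The hypotheses hold.** Let $\bar n\ge\max(T,g)$ bound the number of poses in all these instances, with $\log\bar n=O(\log^3m)$. By (17), every unweighted residual of $X^*$ is at most $C\sqrt Tg\delta$. Following a spanning tree from pose 1, first for rotations and then for translations, gives
$$\|t_i^*-s_i\mathbf e_1\|\le C\bar n^2\sqrt Tg\delta.$$
Also $\rho\le\bar n$. So $\delta=(\bar n\Lambda)^{-C}$, with $C$ large, ensures $\delta\le ch/g$, condition (2) and Assumption 1. With this choice, $\log N=O(\log^3m)$.

**No protocol finds the optimum.** Fix the randomness of the protocol. A message sent by $\beta$ in round $j$ cannot affect a message of $\alpha$ before round $j+\ell$, and conversely. Both robots can simulate all the others, whose data are fixed.

Two parties can therefore simulate the protocol in $K-1$ simultaneous rounds. In each of them, a party sends everything that its robot sends during the next $\ell$ rounds. There are at most $2^b$ transcripts, where $b=4Akm^{2-\gamma}$.

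The hypothesis on $m$ makes the bound of Proposition 5 at most $1/40$. By Markov's inequality, $\|P_{\mathrm{span}(y_T)}x_K\|\le\frac14$ with probability at least $9/10$. On this event $\|y_T-\delta x_K\|\ge\frac34\delta$, so (15) and (16) give $F(X)\ge c\delta^2/(Tg^2)$. Dividing by (17),
$$\frac{F(X)}{F^*+\varepsilon}\ge\frac{c}{h^2T^2g^4}\ge\frac{\Lambda^2\ell^2}{k^2(\log m)^C}.$$

This holds with probability at least $9/10$ over the finitely many instances, for every fixed choice of the protocol's randomness. By averaging, some instance has the same failure probability over that randomness. ∎
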